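# Gelfand widths of symmetric bodies of cotype 2 at polynomial accuracy and applications to approximate reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T\subset\mathbb R^n$ be the unit ball of a normalized 1-symmetric norm of cotype 2, and let $k\le n/2$. We show that the Gaussian upper estimate for sections of $T$ of codimension $k$ is optimal among all subspaces whenever it is at most $(k/n)^\varepsilon$. The constants depend only on $\varepsilon$ and the cotype constant, and the Gelfand width is given by the dual norm of one explicit vector. Neither the cotype condition nor the accuracy condition can be dropped. Without the latter, we determine the width up to the cotype constant and a factor of at most $\sqrt{\ln (ek)}$. We also determine the number of measurements needed for uniform $(1+\varepsilon)$-approximate $\ell_1/\ell_1$ recovery of order $s$ up to a factor $\ln(1/\varepsilon)$, for $\varepsilon\le1/5$ and $n\ge s/\varepsilon^2$.

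Keywords: Approximate reconstruction, Gelfand widths, symmetric norm, cotype, interpolation, low $M^*$-estimate, stochastic localization.

## 1 Introduction

The Gelfand width of a set $T\subset\mathbb R^n$ is
$$c_k(T)=\inf_{\operatorname{codim}E\le k}\ \sup_{t\in T\cap E}\|t\|_2 .$$
For a convex, centrally symmetric $T$ it is, up to a factor 2, the smallest error with which $k$ linear measurements can recover every point of $T$.

Gordon, Litvak, Mendelson and Pajor [GoLMP] computed the Gaussian averages of $T\cap\rho B_2^n$ for $\ell_p$-balls and weak-$\ell_p$-balls. Through the low $M^*$-estimate they deduced upper bounds on widths and reconstruction errors. We ask the converse question: for which permutation invariant bodies does this method give the true width?

For a compact set $T$ invariant under permutations and sign changes, put
$$R_k(T)=\frac1{\sqrt k}\,\max_{z\in T}\sum_{i=1}^n z_i^*\sqrt{\ln\frac{en}{\max\{i,k\}}},$$
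where $z^*$ is the non-increasing rearrangement of $(|z_i|)$. The Gaussian method gives $c_k(T)\le CR_k(T)$.

A norm is *2-concave with constant $M$* if $(\sum_j\|x_j\|^2)^{1/2}\le M\|(\sum_jx_j^2)^{1/2}\|$ for all finite families, with coordinatewise operations on the right. For a 1-symmetric norm this is equivalent to cotype 2 (see [LiT, Section 1.f]).

**Theorem A** *Let $T$ be the unit ball of a 1-symmetric norm on $\mathbb R^n$ which is 2-concave with constant $M$ and satisfies $\|e_1\|=1$. Let $1\le k\le n/2$. The following hold with absolute constants $c,C>0$.*

(i) *If $R_k(T)\le(k/n)^\varepsilon$ for some $0<\varepsilon\le1$, then*
$$\frac{c\sqrt\varepsilon}{M}\,R_k(T)\le c_k(T)\le C\,R_k(T).$$
*A Haar distributed subspace achieves the upper bound with probability at least $1-2e^{-ck}$.*

(ii) *In general, if $\rho=\min\{1,R_k(T)\}$, then*
$$\frac{c\,\rho}{M\sqrt\Lambda}\le c_k(T)\le CM\rho,\qquad \Lambda=\min\Big\{1+\frac{\ln(n/k)}{\ln(e/\rho)},\ \ln(ek\rho^2)\Big\}.$$

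Part (i) comes from a statement about arbitrary subspaces which involves no convex body. Let $\sigma_m(x)=(\sum_{i>m}(x_i^*)^2)^{1/2}$ be the error of best $m$-term approximation. Call a vector $s$-sparse if it has at most $s$ non-zero coordinates.

**Theorem B** *There is an absolute constant $c>0$ with the following property. Let $1\le s\le k<n$ and $z\in\mathbb R^n$, and set*
$$\rho=\frac1{\sqrt k}\sum_{i>k}z_i^*\sqrt{\min\{\ln(en/i),\ \ln(es)\}}.$$
*Then every subspace of codimension at most $k$ contains a vector $v=h+x$ with $\|v\|_2\ge c\rho$, where $h$ is $s$-sparse, $\|h\|_2\le\rho$, and $\sigma_{6m}(x)\le\sigma_m(z)$ for all $m\ge0$.*

When $s\ge(n/k)^\varepsilon$, the weights in $\rho$ are comparable to the Gaussian order statistics. So in every subspace the contributions of all scales of $z$ add up, each with its Gaussian weight.

For $\ell_p$-balls with fixed $p$, the widths were found by Kashin, Garnaev and Gluskin [K, GaG, Gl], and for $p<1$ in [FPRU]. Extensions to symmetric spaces under interpolation assumptions appear in [HM], and lower bounds for unconditional sets in [MaR]. For general bodies, the known comparison between random and optimal sections loses a factor $\sqrt{n/k}$; see [LT] and the recent work [GuLTV]. Theorem A assumes no regularity of the norm and no separation from $\ell_1$.

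The classical lower bounds rest on volume or on second moments. The volume argument detects the Gaussian logarithm, but only through vectors with about $k/\ln(n/k)$ large coordinates. Second moment arguments allow much sparser vectors but lose the logarithm. Theorem B gives sparsity and the logarithm together.

We prove it by a multiplicative random walk in the subspace. The walk uses the tilting idea of Eldan's stochastic localization [E], and it freezes coordinates as in the discrepancy walks of [B, LM]. The main new step is a choice of step length among about $\ln s$ scales, which controls the cost of large jumps.

Section 6 contains consequences for particular bodies, and examples in which Gaussian sections are not optimal once the cotype or accuracy condition is removed. Section 7 treats approximate reconstruction and improves the lower bounds of Nelson, Nguyen and Woodruff [NNW] for $\ell_1/\ell_1$ recovery.

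## 2 Preliminaries and Notation

A norm is *1-symmetric* if it is invariant under permutations and sign changes of the coordinates. We write $\|\cdot\|_T$ for the norm with unit ball $T$, and $\|\cdot\|_*$ for its dual. If $\|e_1\|_T=1$, then $\|\cdot\|_T\le\|\cdot\|_1$ and $\|\cdot\|_*\ge\|\cdot\|_\infty$.

The letters $c,C,c_1,\dots$ denote positive absolute constants, and $\sim$ denotes equivalence up to such constants. Subscripts such as in $\sim_\alpha$ or $C_L$ indicate dependence on a parameter. Put
$$\gamma_s(m)=\sqrt{\min\{\ln(en/m),\ln(es)\}},\qquad R_{k,s}(T)=\frac1{\sqrt k}\max_{z\in T}\sum_{i=1}^n z_i^*\,\gamma_s(\max\{i,k\}).$$
Note that $\gamma_s\ge1$ on $[1,n]$.

Let $g$ be a standard Gaussian vector and $\ell_*(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$. A random vector $X$ is isotropic and $L$-subgaussian if, for all unit $t$ and all $u\ge1$, one has $\mathbb E\langle X,t\rangle^2=1$ and $\Pr(|\langle X,t\rangle|\ge uL)\le2e^{-u^2}$. We use the low $M^*$-estimate in the form of [MePT]; the Gaussian case goes back to [PT, Go].

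**Theorem 2.1** *Let $\Gamma$ be a $k\times n$ matrix whose rows are independent copies of an isotropic, $L$-subgaussian vector. Let $T$ be star-shaped about $0$, and suppose that $\ell_*(T\cap\rho B_2^n)\le cL^{-2}\rho\sqrt k$. Then $T\cap\ker\Gamma\subset\rho B_2^n$ with probability at least $1-2e^{-c_Lk}$.*

The upper bounds we need follow by a standard computation with order statistics.

**Lemma 2.2** *Let $T$ be compact, star-shaped, and invariant under permutations and sign changes. Then $T\cap\ker\Gamma\subset C_LR_k(T)B_2^n$ with probability at least $1-2e^{-c_Lk}$. Moreover, $c_k(T)\le CR_k(T)$.*

**Proof:** Let $N=n^{-1}\sum_ie^{g_i^2/4}$. Then $\mathbb EN=\sqrt2$ and $(g_i^*)^2\le4\ln(nN/i)$. For $u>0$ put $d_i=\sqrt{(\ln(k/i)-u^2)_+}$. We have $\sum_i d_i^2\le ke^{-u^2}$ and
$$g_i^*\le\big(2+2u+2\sqrt{N}\big)\sqrt{\ln(en/\max\{i,k\})}+2d_i .$$
Hence
$$\ell_*(T\cap\rho B_2^n)\le(5+2u)\sqrt k\,R_k(T)+2e^{-u^2/2}\rho\sqrt k.$$
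Choose $u$ in terms of $L$ and apply Theorem 2.1. This also gives the last assertion for large $k$. For bounded $k$ it follows from $T\subset\sqrt k\,R_k(T)B_1^n$. $\square$

## 3 Norm estimates along a random walk

The following proposition is the core of the paper.

**Proposition 3.1** *Let $A$ be a $k\times n$ matrix and $1\le s\le k$. Let $r\ge1$ be an integer with $4^r\le4\ln(es)$, and let $\lambda_1,\dots,\lambda_r\ge0$ have sum $1$. Then there are an $s$-sparse vector $h$ and vectors $x_1,\dots,x_r\in\mathbb R^n$ such that*
$$Ah=\sum_l\lambda_l2^{-l}Ax_l,\qquad\|h\|_2\ge\frac c{\sqrt k},\qquad\|x_l\|_1\le C,\qquad\|x_l\|_2\le\frac{Ce^{4^l}}{\sqrt n}.$$

**Proof:** Note that $r\le\ln(es)\le k$. The levels with $\lambda_l<1/(2r)$ have total weight at most $1/2$. We set $x_l=0$ for these levels, discard them and renormalize, at the cost of a factor 2 in $h$. So assume that $\lambda_l\ge1/(2r)$ for every level used below.

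*Step 1: the state.* It consists of a time $t$, a vector $h$, and, for each $l$, a vector $x_l$, a vector $w_l$ with positive coordinates, and a number $D_l\ge0$. Initially $w_l=\mathbf 1/n$ and everything else is zero. The walk will preserve
$$Ah=\sum_l\lambda_l2^{-l}Ax_l,\qquad\|w_l-\mathbf 1/n-x_l\|_1\le D_l.\tag{1}$$
Put $\tau_l=e^{4^l}/n$ and
$$H_l=\sum_i\Big(w_l(i)\ln(nw_l(i))-w_l(i)+\frac1n\Big).$$
Each term of this sum is non-negative. Define
$$\Psi_l=\frac{2H_l}{4^l}+\frac{\|x_l\|_2^2}{4^l\tau_l}+D_l+\Big|\sum_ix_l(i)\Big|,\qquad\Psi=\sum_l\lambda_l\Psi_l .$$
Call the pair $(l,i)$ *active* if $\Psi_l\le1$ and $w_l(i)\le\tau_l$. Put $a(l,i)=\lambda_lw_l(i)$ for active pairs, and $a(l,i)=0$ otherwise.

By (1), $\sum_iw_l(i)\ge1-D_l-|\sum_ix_l(i)|$. The coordinates with $w_l(i)>\tau_l$ have total mass at most $H_l/(4^l-1)\le2H_l/4^l$. So the active coordinates of $w_l$ have mass at least $1-\Psi_l$; this is trivial when $\Psi_l>1$. Therefore
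$$\sum_{l,i}a(l,i)\ge1-\Psi.\tag{2}$$
The walk stops as soon as $t\ge1$ or $\Psi>1/2$. Otherwise it makes the following move.

*Step 2: the direction.* Let $v(l,i)=(Ae_i,e_l)\in\mathbb R^{k+r}$. Let $S=\sum a(l,i)\,v(l,i)\otimes v(l,i)$, with pseudo-inverse $S^+$. Then
$$\sum a(l,i)\langle S^+v(l,i),v(l,i)\rangle=\operatorname{rank}S\le2k.$$
By (2), there is an active pair $(l_0,i_0)$ such that $v_0=v(l_0,i_0)$ satisfies $\langle S^+v_0,v_0\rangle\le4k$. Put $\varphi(l,i)=\langle S^+v_0,v(l,i)\rangle$ on active pairs and $\varphi=0$ elsewhere. Since $v_0$ lies in the range of $S$,
$$\sum a(l,i)\varphi(l,i)\,v(l,i)=v_0,\qquad\sum a(l,i)\varphi(l,i)^2\le4k.\tag{3}$$

*Step 3: the step length.* For $\alpha>0$ write
$$\delta=k\alpha^2,\qquad u_l(i)=\alpha2^l\varphi(l,i),\qquad d_l(\alpha)=\sum_iw_l(i)|u_l(i)|\,\mathbf 1_{\{|u_l(i)|>1/2\}}.$$
By (3),
$$\sum_l\lambda_l4^{-l}\sum_iw_l(i)u_l(i)^2\le4\delta.\tag{4}$$
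Consider the lengths $\alpha_j=2^j/\sqrt{ks}$ for $0\le j<J$, where $J=1+\lfloor\log_{16}s\rfloor$. For each of them $1/s\le\delta\le1/\sqrt s$. Also $4^r\le4\ln(es)\le16J$.

For $b\ge0$, the sum of $b/\alpha_j$ over those $j$ with $\alpha_jb>1/2$ is at most $4b^2$. Applying this with $b=2^l|\varphi(l,i)|$ gives
$$\sum_{j<J}\alpha_j^{-2}\sum_l\lambda_ld_l(\alpha_j)\le4\cdot4^r\sum a(l,i)\varphi(l,i)^2\le256\,Jk.$$
We may therefore choose $\alpha$ among the $\alpha_j$ so that
$$\sum_l\lambda_ld_l(\alpha)\le256\,\delta.\tag{5}$$

*Step 4: the move.* Take a new independent symmetric sign $\xi$. Using the old values on the right, set
$$t\leftarrow t+\delta,\qquad h\leftarrow h+\xi\alpha e_{i_0},\qquad D_l\leftarrow D_l+d_l(\alpha),$$
$$x_l(i)\leftarrow x_l(i)+\xi w_l(i)u_l(i),\qquad w_l(i)\leftarrow w_l(i)\big(1+\xi u_l(i)\mathbf 1_{\{|u_l(i)|\le1/2\}}\big).$$
The first $k$ coordinates of the vector identity in (3) show that the first relation in (1) is preserved. The definition of $d_l$ gives the second.

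The last $r$ coordinates in (3) describe $N_l:=\lambda_l2^{-l}\sum_ix_l(i)$. This quantity changes by $\xi\alpha$ if $l=l_0$, and does not change otherwise.

Since $\delta\ge1/s$, the walk stops after at most $s$ moves. In particular $h$ is $s$-sparse.

*Step 5: the walk lasts long enough.* We have $(1+u)\ln(1+u)\le u+u^2$ for $u>-1$. So the conditional expectation of the increment of $H_l$ is at most $\sum_iw_l(i)u_l(i)^2$. That of $\|x_l\|_2^2$ is at most $\tau_l$ times the same sum, because only active coordinates move. By (4) and (5), the first three terms of the $\Psi_l$ contribute at most $268\,\delta$ to the expected increment of $\Psi$.

At the final time, orthogonality of martingale increments gives
$$\mathbb E\|h\|_2^2=\sum_l\mathbb EN_l^2=\frac{\mathbb Et}k.\tag{6}$$
Since $\sum_l4^l\le6k$, the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_l\lambda_l\Big|\sum_ix_l(i)\Big|=\mathbb E\sum_l2^l|N_l|\le3\sqrt{\mathbb Et}.$$
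The stopping rule implies $1\le t+2\Psi$ at the final time. Hence $1\le537\,\mathbb Et+6\sqrt{\mathbb Et}$, so $\mathbb Et\ge c$. By (6), some outcome has $\|h\|_2^2\ge c/k$.

*Step 6: the bounds on $x_l$ hold in every outcome.* Just before the last move that changes $x_l$ we have $\Psi_l\le1$. At that moment (1) and the definition of $\Psi_l$ give
$$\|w_l\|_1\le2,\qquad\|x_l\|_1\le4,\qquad\|x_l\|_2^2\le4^l\tau_l\le e^{2\cdot4^l}/n.$$
For that move, (4) gives
$$\sum_iw_l(i)u_l(i)^2\le\frac{4^{l+1}\delta}{\lambda_l}\le\frac{32\ln^2(es)}{\sqrt s}\le C.$$
So the last increment of $x_l$ has $\ell_1$-norm at most $\sqrt{2C}$ and $\ell_2$-norm at most $\sqrt{C\tau_l}$. $\square$

We restate the proposition in terms of the interpolated bodies $B_1^n\cap m^{-1/2}B_2^n$. Their Gaussian averages have order $\sqrt{\ln(en/m)}$ by [GoLMP].

**Corollary 3.2** *Let $A$ be a $k\times n$ matrix and $1\le s\le k$. Given finitely many $m_j\in[1,n]$ and $Z_j\ge0$, there are an $s$-sparse $h$ and vectors $y_j\in B_1^n\cap m_j^{-1/2}B_2^n$ with*
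$$Ah=\sum_jZ_jAy_j,\qquad\|h\|_2\ge\frac c{\sqrt k}\sum_jZ_j\gamma_s(m_j).$$

**Proof:** We may assume that some $Z_j$ is positive. Let $l(j)\ge1$ be the largest integer with $4^{l(j)}\le\max\{4,\gamma_s(m_j)^2/2\}$. Then
$$4^{l(j)}\le4\ln(es),\qquad 2^{l(j)}\ge\gamma_s(m_j)/3,\qquad e^{2\cdot4^{l(j)}}\le e^8n/m_j.$$
Put $W=\sum_j2^{l(j)}Z_j$, and apply Proposition 3.1 with $\lambda_l=W^{-1}2^l\sum_{l(j)=l}Z_j$. It gives $A(Wh)=\sum_jZ_jAx_{l(j)}$. Now divide by $Ce^4$. $\square$

## 4 Interpolation results

We need two elementary facts. The first is a standard extreme point argument.

**Lemma 4.1** *Let $A$ be a $k\times n$ matrix, let $m\ge k$ be an integer, and let $y\in B_1^n\cap m^{-1/2}B_2^n$. Then there is a $3m$-sparse vector $u$ with $Au=Ay$ and $\|u\|_2\le2/\sqrt m$.*

**Proof:** After changing signs of columns, assume that $y\ge0$. Write $y=y'+y''$, where $y'$ consists of the coordinates larger than $1/m$. There are at most $m$ of these.

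Let $u''$ be a vertex of the polytope $\{u\in[0,1/m]^n:Au=Ay''\}$ which minimizes the sum of the coordinates. Then $\|u''\|_1\le1$, so $\|u''\|_2\le1/\sqrt m$ and at most $m$ coordinates equal $1/m$. At a vertex, at most $k$ coordinates lie in $(0,1/m)$. Take $u=y'+u''$. $\square$

**Lemma 4.2** *Let $\|\cdot\|$ be 1-symmetric and 2-concave with constant $M$, and let $d\ge1$ be an integer. If $\sigma_{dm}(x)\le\sigma_m(z)$ for all $m\ge0$, then $\|x\|\le dM\|z\|$.*

**Proof:** First let $d=1$. Increase the modulus of the largest coordinate of $x$ until $\|x\|_2=\|z\|_2$. Then $(z_i^2)$ is majorized by $(x_i^2)$. Hence $z^2=\sum_\pi t_\pi(x\circ\pi)^2$ for some probability weights $t_\pi$ on the permutations. Apply 2-concavity to the vectors $\sqrt{t_\pi}\,x\circ\pi$.

For general $d$, split $x^*$ into $d$ vectors according to the residue of the index modulo $d$. Each of them satisfies the hypothesis with $d=1$. $\square$

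Taking $x=\|z\|_2e_1$ shows that $T\subset MB_2^n$ in the setting of Theorem A.

## 5 Sections of symmetric bodies

**Proof of Theorem B:** Write the subspace as $\ker A$, where $A$ is $k\times n$. For $j\ge0$ with $m_j:=2^jk<n$, let $b_j$ be the Euclidean norm of $(z_i^*)_{m_j<i\le2m_j}$. Put $Z_j=b_j\sqrt{m_j}$. Then
$$\rho\sqrt k\le\sum_jZ_j\gamma_s(m_j).$$

Let $\mathcal J$ be the set of those $j$ for which $2^{j/4}b_j\ge2^{j'/4}b_{j'}$ for all $j'>j$. For any $j$, let $j'$ be the first element of $\mathcal J$ with $j'\ge j$. Then $2^{j/4}b_j\le2^{j'/4}b_{j'}$, and so
$$Z_j\gamma_s(m_j)\le2^{-(j'-j)/4}\sqrt{1+j'-j}\;Z_{j'}\gamma_s(m_{j'}).$$
Summing over $j$, we get $\sum_{j\in\mathcal J}Z_j\gamma_s(m_j)\ge c\rho\sqrt k$.

Apply Corollary 3.2 to the indices in $\mathcal J$, and then Lemma 4.1. We obtain an $s$-sparse $h$ with $\|h\|_2\ge c\rho$, and $3m_j$-sparse vectors $u_j$ with $\|u_j\|_2\le2b_j$, such that
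$$h+x\in\ker A,\qquad x=\sum_{j\in\mathcal J}u_j .$$

Fix $m\ge0$. The vectors $u_j$ with $m_j<m$ together occupy at most $6m$ coordinates. If no other index remains in $\mathcal J$, then $\sigma_{6m}(x)=0$. Otherwise let $j$ be the first remaining index. By the definition of $\mathcal J$,
$$\sigma_{6m}(x)\le2b_j\sum_{i\ge0}2^{-i/4}\le13\,\sigma_{\max\{m,k\}}(z).$$
Multiplying $h$ and $x$ by a factor at most $1/13$, we arrange that
$$\|h\|_2=c_1\rho,\qquad\sigma_{6m}(x)\le\sigma_m(z)\ \ (m\ge0),\qquad\|x\|_2\le\sigma_k(z),$$
where $c_1\le1$ is absolute. If $\sigma_k(z)\le c_1\rho/2$, then $v=h+x$ is as required.

If $\sigma_k(z)>c_1\rho/2$, take instead $h=0$ and a vertex $x$ of the polytope $\{x\in\ker A:|x_i|\le z_i^*\text{ for all }i\}$. At most $k$ of the inequalities are strict. Thus $\|x\|_2\ge\sigma_k(z)>c_1\rho/2$, and clearly $\sigma_m(x)\le\sigma_m(z)$ for all $m$. $\square$

For the rest of this section, $T$ is as in Theorem A.

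**Theorem 5.1** *For $1\le s\le k\le n/2$,*
$$c_k(T)\ge\frac cM\min\{s^{-1/2},R_{k,s}(T)\}.$$

**Proof:** Take $z=z^*\in T$ attaining $R_{k,s}(T)$, and replace its first $2k$ coordinates by their average. The new vector is non-increasing and lies in $T$. Since $\gamma_s(k)\le\sqrt2\,\gamma_s(2k)$, its parameter $\rho$ in Theorem B is at least $R_{k,s}(T)/3$.

Shrink $z$ so that $\rho=\min\{s^{-1/2},R_{k,s}(T)/3\}$, and apply Theorem B. We have $\|h\|_T\le\sqrt s\,\|h\|_2\le1$, and $\|x\|_T\le6M$ by Lemma 4.2. Hence $v/(7M)\in T$. $\square$

This theorem loses much when $n$ is very large compared with $s$. For that range we use entrywise powers of a matrix, as Alon did for perturbations of the identity [A]; see also [LN]. The case $s=1$ of the next lemma is essentially that argument. Here we index the matrix by $s$-tuples.

**Lemma 5.2** *Let $F\subset\mathbb R^n$ be a subspace of dimension at most $k$, and let $p,s\ge1$ be integers. Suppose that for at least half of the tuples $I\in\{1,\dots,n\}^s$ there is $y_I\in F$ such that $y_I\ge1$ on the entries of $I$ and $\frac1n\sum_iy_I(i)^{2p}\le\eta^{2p}$. Then*
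$$\eta^2\ge\tfrac1{11}\min\{1,ps/k\}.$$

**Proof:** Let $N\ge n^s/2$ be the number of these tuples. Consider the $N\times N$ matrix
$$B(I,I')=\prod_{a=1}^sy_I(i'_a)^p,\qquad I'=(i_1',\dots,i_s').$$
Each column is obtained by evaluating a homogeneous polynomial of degree $ps$ on $F$ at the points $y_I$. Therefore
$$\operatorname{rank}B\le\binom{k+ps-1}{ps}\le\Big(\frac{e(k+ps)}{ps}\Big)^{ps}.$$
Also $\operatorname{Tr}B\ge N$ and $\|B\|_{HS}^2\le Nn^s\eta^{2ps}\le2N^2\eta^{2ps}$. The inequality $(\operatorname{Tr}B)^2\le\operatorname{rank}B\cdot\|B\|_{HS}^2$ now gives $\eta^2\ge ps/(2e(k+ps))$. $\square$

**Theorem 5.3** *For $1\le s\le k\le n/2$,*
$$c_k(T)\ge\frac cM\min\Big\{s^{-1/2},\frac{R_k(T)}{\sqrt{\ln(ek/s)}}\Big\}.$$

**Proof:** Suppose that $\operatorname{codim}E\le k$ and $T\cap E\subset\omega B_2^n$. We may assume that $\omega\sqrt s\le1/20$.

For a tuple $I$, let $h_I$ be twice the indicator of its set of entries. By the Hahn–Banach theorem there is $y_I\in E^\perp$ such that $f_I=y_I-h_I$ satisfies
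$$\|f_I\|_\infty\le\|f_I\|_*\le2\omega\sqrt s\le1/10.$$
In particular $y_I\ge1$ on $I$ and $\|y_I\|_\infty\le3$.

For $k\le i\le n$ put
$$p=p(i)=\Big\lfloor\frac{\ln(n/i)}{7\ln(ek/s)}\Big\rfloor,\qquad\beta=\frac15\sqrt{\min\{1,ps/k\}}.$$
Suppose that $p\ge1$ and $(f_I)_i^*\le\beta$. Then $|y_I|\le\beta$ outside a set of at most $2i$ coordinates. Since $n/i\ge(450k/s)^p$,
$$\frac1n\sum_jy_I(j)^{2p}\le\beta^{2p}+9^p\,\frac{2i}n\le2\beta^{2p}.$$
As $2/25<1/11$, Lemma 5.2 shows that this happens for fewer than half of the tuples. It follows that $\beta<1/10$, and so $ps<k$. Averaging over all tuples gives
$$\mathbb E_I(f_I)_i^*\ge\tfrac1{10}\sqrt{p(i)s/k}.$$
This inequality is trivial when $p(i)=0$.

By convexity and symmetry of the dual norm,
$$\Big\|\big(\sqrt{p(\max\{i,k\})}\big)_{i\le n}\Big\|_*\le20\,\omega\sqrt k .$$
Since $\ln(en/i)\le8(p(i)+1)\ln(ek/s)$ and $\gamma_1\equiv1$, we conclude that
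$$R_k(T)\le\sqrt{8\ln(ek/s)}\,\big(R_{k,1}(T)+20\,\omega\big).$$
Theorem 5.1 with $s=1$ gives either $\omega\ge c/M$ or $R_{k,1}(T)\le CM\omega$. In both cases the claim follows. $\square$

**Proof of Theorem A:** The upper bounds follow from Lemma 2.2 and the inclusion $T\subset MB_2^n$.

For the lower bound in (ii), take $s=\lfloor\rho^{-2}\rfloor$. Since $e_1\in T$, we have $R_k(T)\ge k^{-1/2}$, and hence $1\le s\le k$. Moreover,
$$R_{k,s}(T)\ge R_k(T)\min\Big\{1,\sqrt{\frac{\ln(es)}{\ln(en/k)}}\Big\},$$
$$\ln(es)\ge\tfrac12\ln(e/\rho),\qquad\ln(ek/s)\le2\ln(ek\rho^2).$$
Theorems 5.1 and 5.3 now give (ii). Under the assumption of (i) we have $\rho=R_k(T)$ and $\Lambda\le1+1/\varepsilon$. $\square$

## 6 Gelfand widths of particular bodies

We first return to the bodies of [GoLMP]. The factor $\sqrt q$ in Corollary 6.2 of that paper is necessary in the following range.

**Corollary 6.1** *Let $1/p+1/q=1$ and $2\le q\le\ln(en/k)$. If $\sqrt{q/k}\,n^{1/q}\le e^{-q}$, then*
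$$c_k(B_p^n)\sim\sqrt{q/k}\,n^{1/q}.$$

**Proof:** Here $M=1$. Comparison with an integral gives $R_k(B_p^n)\le C\sqrt{q/k}\,n^{1/q}$. For the lower bound, take $s=\lceil e^q\rceil\le k$. Then $\gamma_s(\max\{i,k\})\ge\sqrt q$ for $i\le ne^{1-q}$, so $R_{k,s}(B_p^n)\ge c\sqrt{q/k}\,n^{1/q}$. Apply Theorem 5.1. $\square$

Theorem B also applies without convexity. For $1\le r<\infty$ let $B_{1,r}^n=\{x:\sum_i(ix_i^*)^r/i\le1\}$, and let $B_{1,\infty}^n$ be the weak-$\ell_1$ ball. For $r=\infty$, the next estimate matches Corollary 6.3 of [GoLMP] in the stated range.

**Corollary 6.2** *Let $1\le r\le\infty$, $\alpha>0$, $n\ge2$ and $n^\alpha\le k\le n^{1-\alpha}$. Then*
$$c_k(B_{1,r}^n)\sim_\alpha k^{-1/2}(\ln n)^{3/2-1/r}.$$

**Proof:** The upper bound follows from Lemma 2.2 and Hölder's inequality.

For the lower bound, put $b=(\ln(en))^{-1/r}$. Apply Theorem B with $z_i=b/i$ and $s=\lceil\sqrt k\rceil$. Its parameter $\rho$ has the asserted order. The bounds on $\sigma_{6m}(x)$ give $x_i^*\le Cb/i$, and we also have $ih_i^*\le\rho\sqrt s\le C_\alpha b$. Thus $v_i^*\le C_\alpha b/i$, and so $v\in C_\alpha B_{1,r}^n$. $\square$

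We now show that both restrictions in Theorem A(i) are needed, using the matrices of DeVore [D]. Let $q$ be a large prime, and fix $D$ points of $\mathbb F_q$. Index the columns by the polynomials $P$ of degree at most $d$. Index the rows by the pairs $(a,b)$, where $a$ is one of the fixed points and $b\in\mathbb F_q$. The entry is $1$ if $P(a)=b$ and $0$ otherwise.

Thus $n=q^{d+1}$ and $k=Dq$. Every kernel vector satisfies
$$Dv_P=-\sum_{Q\ne P}\nu(P,Q)\,v_Q,\tag{7}$$
where $\nu(P,Q)\le d$ counts the fixed points at which $P$ and $Q$ agree.

**Example 6.3 (accuracy).** Take $d=2$, $D=q$ and $\delta=(\ln(eq))^{-1/2}$. Let $U$ be the convex hull of the $k$-sparse vectors in $\delta B_2^n$, and let $T=\operatorname{conv}(B_1^n\cup U)$. The square of the dual norm is a maximum of non-negative linear forms in $(y_i^2)$, so $M=1$. Also $R_k(T)=1$.

A kernel vector $v\in T$ has $\|v\|_1\le\delta q$. By (7), $\|v\|_\infty\le2\delta$. Since $T\subset(B_1^n+\delta B_2^n)\cap B_2^n$, we get $\|v\|_2^2\le\|v\|_\infty+\delta\le3\delta$. Hence $c_k(T)\to0$ as $q\to\infty$.

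**Example 6.4 (cotype).** Take $d=1$, $D=\lceil q^{2/5}\rceil$, $U=q^{-7/5}B_\infty^n$ and $T=\operatorname{conv}(B_1^n\cup U)$. Then $R_k(T)\sim q^{-1/10}$, which is less than $(k/n)^{1/7}$ for large $q$.

Here $\sum_{Q\ne P}\nu(P,Q)\le Dq$. So (7) gives $\|v\|_\infty\le2q^{-2/5}$ for every kernel vector $v\in T$. Since $U\subset q^{-2/5}B_2^n$, the previous argument gives $c_k(T)\le2q^{-1/5}$.

In both examples the Gaussian section has radius at least $cR_k(T)$ with probability tending to one. To see this, let $U'=U\cap e_1^\perp$. The quantity $\ell_*(U')/\sqrt k$ has order $R_k(T)$, and its ratio to the Euclidean radius of $U'$ tends to infinity. By the Gaussian form of Dvoretzky's theorem [Pi], $\Gamma U'\supset\frac12\ell_*(U')B_2^k$ with probability tending to one. This ball contains $cR_k(T)\Gamma e_1$ with probability tending to one, which produces the required kernel vector.

We do not determine how far the accuracy condition in Theorem A(i) can be weakened.

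## 7 The approximate reconstruction problem

A deterministic reconstruction scheme chooses $k$ linear functionals, each possibly depending on the values already observed. It then applies an arbitrary map to the data.

**Theorem 7.1** *Let $T$, $k$ and $\varepsilon$ be as in Theorem A(i). Every such scheme has worst case Euclidean error at least $c\sqrt\varepsilon\,R_k(T)/M$ on $T$.*

*If $\Gamma$ is as in Theorem 2.1, then with probability at least $1-2e^{-c_Lk}$, all $t_0,\hat t\in T$ with $\Gamma\hat t=\Gamma t_0$ satisfy*
$$\|\hat t-t_0\|_2\le C_LR_k(T).$$

**Proof:** Run the scheme on the zero vector, and let $E$ be the common kernel of the functionals it uses. For $t\in T\cap E$, the inputs $t$ and $-t$ produce the same output. So the error is at least $c_k(T)$, and Theorem A applies. The upper bound follows from Lemma 2.2, because $\hat t-t_0\in2T\cap\ker\Gamma$. $\square$

Finally, consider the uniform $\ell_1/\ell_1$ guarantee for a $k\times n$ matrix $A$ and an arbitrary decoder $\Delta$:
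$$\|x-\Delta(Ax)\|_1\le(1+\varepsilon)\sum_{i>s}x_i^*\qquad\text{for all }x\in\mathbb R^n.\tag{8}$$
It can be achieved with $O(s\varepsilon^{-2}\ln(n/s))$ measurements [IR]. The lower bounds of [NNW] have orders $s\varepsilon^{-2}$ and $s\varepsilon^{-1}\ln(\varepsilon n/s)$. Lemma 5.2 closes this gap up to the factor $\ln(1/\varepsilon)$, which also appears in [A].

**Theorem 7.2** *Let $0<\varepsilon\le1/5$, $s\ge1$ and $n\ge s/\varepsilon^2$. If (8) holds, then*
$$k\ge\frac{s\ln(n/s)}{88\,\varepsilon^2\ln(1/\varepsilon)}.$$

**Proof:** By (8), $\Delta(0)=0$. Hence $\|v_S\|_1\le\varepsilon\|v_{S^c}\|_1$ whenever $v\in\ker A$ and $|S|\le s$. By the Hahn–Banach theorem, the row space of $A$ contains a vector $y$ with $y=1$ on $S$ and $|y|\le\varepsilon$ outside $S$.

Put $p=\lfloor\ln(n/s)/(2\ln(1/\varepsilon))\rfloor\ge1$. Then
$$\frac1n\sum_iy(i)^{2p}\le\varepsilon^{2p}+\frac sn\le2\varepsilon^{2p}.$$
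Lemma 5.2 gives $22\varepsilon^2\ge\min\{1,ps/k\}$. Since $22\varepsilon^2<1$, it follows that $k\ge ps/(22\varepsilon^2)$. $\square$
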